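# Turning Aliasing into Gaussian Noise: Robust MRI with Learned Diffusion Priors in Near-Optimal Scan Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Jalal et al. (2021) showed that a diffusion prior trained on brain scans can reconstruct other anatomies from undersampled MRI data. Their robustness theorem assumes independent scalar Gaussian measurements and an exact posterior sampler. A scanner, however, acquires whole lines, and a learned score is only known to be accurate on images with white Gaussian noise. We show that $O(b)$ randomly encoded horizontal and vertical lines of any image $x$ can be converted into a sample of $x$ plus white Gaussian noise of standard deviation $O(\|x\|/b)$ per pixel, up to exponentially small error in total variation. The conversion weights the lines by the reciprocal zeros of a Taylor polynomial of the exponential. It yields a polynomial-time reconstruction algorithm that uses $\widetilde O(k^{1-1/d})$ lines in dimension $d$, where $k$ is the sum of the log covering number, the distribution shift and the score error. The exponent is optimal. Exact posterior sampling can need almost quadratically more lines under the same shift.

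## 1 Introduction

Compressed sensing MRI began with the observation that random undersampling produces artifacts that resemble noise [3]. Diffusion models are excellent at removing noise, and Jalal et al. [1] used one to obtain reconstructions that survive changes of anatomy and sampling pattern. They explained this robustness with a theorem. If the model gives mass $1-\alpha$ to images resembling the true distribution $\mu$, then posterior sampling succeeds from $O(\log \mathrm{Cov}(\mu)+\log\frac1{1-\alpha})$ Gaussian measurements.

Three gaps separate this theorem from the application.

- Scan time is spent on *readouts*, each of which returns a whole line of dependent samples.
- Posterior sampling from a diffusion model is computationally intractable in general [4].
- Training controls the score only on average over noisy images. Aliasing artifacts can lie entirely outside that distribution, however noise-like they look.

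In this paper we close all three gaps for randomly encoded MRI [5], in which the excitation applies a random profile across the readout direction. Some change to Fourier encoding is unavoidable for arbitrary priors, because of the Fourier-sparse counterexample in [1].

Our main tool makes the analogy between aliasing and noise exact. After suitable processing, no test can distinguish an undersampled scan from a fully sampled noisy one, even a test that knows the image. Every guarantee for denoising therefore transfers to reconstruction.

### 1.1 Contributions

- We show that $m$ Gaussian matrix-vector products with an unknown matrix $D$ simulate $D+G$, where $G$ is standard Gaussian, whenever $\|D\|_F+\sqrt m\|D\|_{\rm op}\le cm$ (Theorem 3.2). The simulated observation can have signal energy of order $m^2$.
- We deduce that $O(b^{d-1})$ readouts simulate white noise at level $O(\|x\|/b^{d/2})$ (Theorem 3.3). In two dimensions the readouts are fixed in advance and the coil sensitivities are arbitrary.
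- We obtain efficient recovery from $\widetilde O(k^{1-1/d})$ readouts for every prior, under the distribution shift model of [1], with logarithmically many calls to an $L^2$-accurate denoiser (Theorem 3.4). Posterior sampling does not satisfy this guarantee (Proposition 3.5).
- We prove matching lower bounds. One holds for all algorithms, and up to logarithms for curved trajectories and smooth coils (Theorem 3.6). The other shows that black-box use of a learned score needs $\Omega(\sqrt k)$ readouts even when one readout determines the image (Theorem 3.7).

### 1.2 Related Work

The covering-number theory of posterior sampling is due to [2, 1]. Adcock and Huang [7] extend it to individually sampled Fourier coefficients under a coherence condition. Algorithmic guarantees for diffusion priors are known under further structure, such as local log-concavity [8], sparsity [9], or scores that approximate projections [10].

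The closest work on counting lines is by Amsel et al. [6]. They approximate a matrix from a finite family $\mathcal F$ using $\widetilde O(\sqrt{\log|\mathcal F|})$ adaptive two-sided matrix-vector products, and prove a nearly matching lower bound. The exponent $1/2$ for $d=2$ is therefore theirs, and Theorem 3.6(i) extends their hard instance. Their algorithm enumerates $\mathcal F$, which is exponentially large in our setting, and it does not apply to a learned score.

Our outer loop follows denoising-based message passing [11, 12], where the effective noise is Gaussian asymptotically or empirically. Bresler and Harbuzova [13] convert spiked covariance data into a Gaussian observation in total variation, for a sparse rank-one signal and at least as many samples as dimensions. We treat arbitrary matrices with far fewer products than dimensions.

We borrow several tools. These are low-rank sketching [14, 15], its use for variance reduction in Hutch++ [16], Verdú's mismatched estimation identity [18], and random-codebook oracles as in [19]. The zeros we use were studied by Szegő [17], and their reciprocals are familiar as complex step sizes for linear differential equations. To our knowledge, their use for Gaussian simulation is new.

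## 2 System Model and Algorithm

### 2.1 Multi-coil Readouts

The image $x$ is a complex array with $d\ge2$ axes of length $n$ and $N=n^d$ pixels. Let $x_{(j)}\in\mathbb C^{n\times n^{d-1}}$ be its flattening with rows indexed by axis $j$. The known coil sensitivities $S_1,\dots,S_{N_c}$ act pointwise and satisfy $\sum_c|S_c|^2=1$. For $d\ge3$ we take one uniform coil.

A *readout* along axis $j$ with encoding $a\in\mathbb C^{n^{d-1}}$ returns

$$y_c=(S_cx)_{(j)}\,a+w_c,\qquad w_c\sim\mathcal N_c(0,\varsigma^2I),\qquad \varsigma^2=\frac{\sigma^2}{nN_c},\qquad c=1,\dots,N_c .$$

Here we have undone the unitary Fourier transform along the line. If $a$ is a complex exponential, this is a Cartesian line of k-space. A *Gaussian readout* has $a\sim\mathcal N_c(0,I)$. Its expected signal energy is $\|x\|^2$ and its expected noise energy is $\sigma^2$, which matches the normalization in [1]. We assume $\sigma>0$ in the upper bounds.

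### 2.2 Converting Readouts to White Noise

Define $\rho_1,\dots,\rho_m\in\mathbb C$ by

$$\prod_{j=1}^m(1-\rho_jz)=\sum_{l=0}^m\frac{(-z)^l}{l!}.\tag{1}$$

Given pairs $(a_j,y_j)_{j\le m}$, draw a standard complex Gaussian matrix $G$ and set

$$\mathsf W=\sum_{j=1}^m\rho_j\,y_ja_j^H+(I-\Sigma)^{1/2}G,\qquad \Sigma=\sum_{j=1}^m|\rho_j|^2y_jy_j^H .\tag{2}$$

Set $\mathsf W=0$ if $\Sigma\not\preceq I$. With weights $1/m$, the first sum would be the usual back-projection. The complex weights cancel its non-Gaussian part to order $m$.

This step works when the unknown matrix has no dominant singular values. We arrange that by first removing a low-rank part, using readouts along the other axes. Appendix A.2 gives the full conversion.

### 2.3 Reconstruction

A *denoiser* $\mathcal D(z,\lambda)$ estimates $x$ from $z=x+G/\sqrt\lambda$. By Tweedie's formula, a score model is a denoiser.

Given parameters $k,b,T,B$, start from $\hat x_0=0$. Each round $t=0,\dots,T-1$ uses fresh readouts. Subtracting the known contribution of $\hat x_t$ turns them into readouts of $x^*-\hat x_t$.

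1. Let $\hat r^2$ be twice the average energy of $b$ Gaussian readouts. Put $\Lambda=16k/\hat r^2$ and draw $\lambda$ uniformly from $[\Lambda,2\Lambda]$.
2. Convert $O(b^{d-1})$ further readouts into a sample $Z$ that simulates $x^*-\hat x_t+G/\sqrt\lambda$.
3. Let $\hat x_{t+1}$ be the projection of $\mathcal D(\hat x_t+Z,\lambda)$ onto the ball of radius $B$.

## 3 Theoretical Results

**Background and Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\langle U,V\rangle=\operatorname{tr}(U^HV)$. The symbol $G$ denotes an independent array of i.i.d. $\mathcal N_c(0,1)$ entries. Constants $C,c>0$ depend only on $d$ unless stated otherwise. Running times assume exact arithmetic.

We use two definitions from [2, 1]. The number $\mathrm{Cov}_{\varepsilon,\delta}(\mu)$ is the least number of $\varepsilon$-balls covering mass $1-\delta$ of $\mu$. The divergence $(\delta,\alpha)\text{-}\mathcal W_\infty(\mu,\nu)$ is the infimum of $\mathcal W_\infty(\mu',\nu')$ over decompositions $\mu=(1-\delta)\mu'+\delta\mu''$ and $\nu=(1-\alpha)\nu'+\alpha\nu''$.

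Let $\mathcal D_\nu$ be the posterior mean denoiser of the model distribution $\nu$. The *score error* of $\mathcal D$ on $\mu$ is

$$\Delta=\int_0^\infty \mathbb E\,\|\mathcal D(z,\lambda)-\mathcal D_\nu(z,\lambda)\|^2\,d\lambda,\qquad z=x+G/\sqrt\lambda,\quad x\sim\mu .$$

**Definition 3.1 (Denoisable image).** An image $x$ is $(k,\varepsilon)$*-denoisable* by $\mathcal D$ if, for all $\Lambda>0$,

$$\int_0^\Lambda\mathbb E\,\|\mathcal D(x+G/\sqrt\lambda,\lambda)-x\|^2\,d\lambda\le k+\Lambda\varepsilon^2 .$$

The denoiser may be any measurable map. Our analysis only uses $\lambda\le32k/\sigma^2$, so both integrals may be truncated there.

**Aliasing can be made Gaussian.** The first result is a statement about arbitrary matrices.

**Theorem 3.2.** *Let $D\in\mathbb C^{q\times p}$, let $a_1,\dots,a_m\sim\mathcal N_c(0,I_p)$ be independent, and let $y_j=Da_j$. Put $\kappa=\|D\|+\sqrt m\,\|D\|_{\rm op}$. Then the matrix $\mathsf W$ in (2) satisfies*

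$$\mathrm{TV}(\mathsf W,\;D+G)\le p\,(C\kappa/m)^m .$$

Using every readout direction removes the dependence on the operator norm.

**Theorem 3.3.** *Let $1\le b\le n$. There is a polynomial-time procedure that takes $\tau>0$ and $O(b^{d-1})$ readouts of $x$, and outputs an array $Z$. For every $x$ with $\tau\ge Cb^{-d/2}\sqrt{\|x\|^2+\sigma^2}$,*

$$\mathrm{TV}(Z,\;x+\tau G)\le CNN_c\,e^{-cb}.$$

*For $d=2$, all readouts are Gaussian and can be acquired in advance. For $d\ge3$, they are acquired in two batches, and some encodings in the second batch depend on the first.*

**Distributional robustness with learned scores.** Since the denoiser now sees the kind of noise it was trained on, an average-case bound on its error suffices.

**Theorem 3.4.** *Let $k\ge1$, $\varepsilon>0$ and $\eta=\varepsilon+\sigma\le B/2$. Set $T=\lceil\log_2(B/\eta)\rceil$ and*

$$b=\big\lceil C\big(k^{1/d}+\log(NN_cB/\eta)\big)\big\rceil,$$

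*and assume $b\le n$.*

*(i) The algorithm of Section 2.3 uses $O(b^{d-1}T)$ readouts, $T$ denoiser calls and polynomial time. For every $(k,\varepsilon)$-denoisable $x^*$ with $\|x^*\|\le B$,*

$$\mathbb E\,\|\hat x_T-x^*\|^2\le C(\varepsilon^2+\sigma^2).$$

*(ii) Let $\mu,\nu$ be arbitrary distributions with $(\delta,\alpha)\text{-}\mathcal W_\infty(\mu,\nu)\le\varepsilon$. Then $x^*\sim\mu$ is $(k,6\varepsilon)$-denoisable with probability at least $1-4\delta$, provided*

$$k\ge2\Big(\log\mathrm{Cov}_{\varepsilon,\delta}(\mu)+\log\frac1{1-\alpha}+\log\frac1\delta+\frac\Delta\delta\Big).$$

Thus a slice takes $\widetilde O(\sqrt k)$ readouts and a volume takes $\widetilde O(k^{2/3})$. A full scan takes $n^{d-1}$, so the acceleration factor is $(N/k)^{1-1/d}$ up to logarithms. The score error need not be small: it can be as large as $\delta k/4$ at a constant-factor cost.

**Posterior sampling is less robust.** When $\nu=\mu$, posterior sampling is near-optimal for every measurement process [1, Theorem 3.4]. Under shift, and with readouts, it loses this property.

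**Proposition 3.5.** *Let $d=2$, with one uniform coil and $\sigma\le1$. For every $k\ge1$ there is a distribution $\nu$ on the unit ball with $\nu(\{0\})=e^{-k}$ and the following property. Fix any $L<n$ encodings with $\|a\|^2\le4n$, where $1\le L\le ck/\log(2n/\sigma)$. If $x^*=0$, then posterior sampling with respect to $\nu$ has error $1$ with probability at least $1-e^{-k/2}$.*

This covers Fourier lines, and Gaussian readouts with high probability. For $k=Cn\log(2n/\sigma)$, posterior sampling allows no acceleration, while Theorem 3.4 uses $\widetilde O(\sqrt n)$ readouts with the same prior.

**Optimality of the scan time.** Let $\mu_b$ have i.i.d. $\mathcal N_c(0,1/K)$ entries on a cube of $K=b^d$ pixels, and zeros elsewhere. Its samples have norm at most $2$ with probability $1-e^{-cK}$. Hence $\log\mathrm{Cov}_{\varepsilon,\delta}(\mu_b)=O(K)$ for fixed $\varepsilon,\delta$.

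To cover other acquisition schemes, define a *curved readout* of length $\ell\ge1$. It chooses a profile $h$ with $|h|\le1$ and a curve of length at most $\ell$ in k-space, where a Cartesian line has length $1$. It returns $N^{O(1)}$ samples

$$\sum_uh(u)S_c(u)e^{-2\pi i\omega\cdot u}x(u)+\text{noise},$$

with $\omega$ on the curve and independent Gaussian noise of variance at least $N^{-O(1)}$. Call a coil *smooth* if $S_c(u)=\int e^{2\pi i\xi\cdot u}d\beta_c(\xi)$ for a complex measure $\beta_c$ on $\{\|\xi\|\le1/b\}$ of total variation $N^{O(1)}$.

**Theorem 3.6.** *Let $x^*\sim\mu_b$. Any adaptive algorithm achieves $\|\hat x-x^*\|\le1/2$ with probability at most $Ce^{-cK}+1/N$ if it uses either*

*(i) at most $b^{d-1}/2$ noiseless single-coil readouts, or*

*(ii) at most $cb^{d-1}/(\ell\log^dN)$ curved readouts with smooth coils. Here $c$ also depends on the exponents in $N^{O(1)}$.*

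Part (i) also shows that the noise level in Theorem 3.3 is optimal up to a constant, because restricting $x^*+\tau G$ to the cube gives error about $\tau b^{d/2}$.

The images above are localized, and one might hope for fewer readouts when information is spread over the field of view. With a black-box learned score, this hope fails in general.

**Theorem 3.7.** *Let $d=2$, with one uniform coil, and let $C\le k\le n^2$. There is a random pair $(\mu,\mathcal D)$, with $\nu=\mu$ uniform on $\lceil e^k\rceil$ unit-norm images, such that:*

*(i) given $\mu$, one noiseless Gaussian readout determines $x^*\sim\mu$ almost surely;*

*(ii) the score error satisfies $\mathbb E\Delta\le e^{-c\min(k,n)}$;*

*(iii) any algorithm that accesses the instance through at most $c\sqrt k$ adaptive noiseless readouts and $e^{ck}$ calls to $\mathcal D$ achieves $\|\hat x-x^*\|\le1/2$ with probability at most $e^{-ck}$.*

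**Remark on uncertainty estimates.** Suppose $\mu$ is supported in the ball of radius $B$ and satisfies Theorem 3.4(ii). Apply Theorem 3.3 once more to $x^*-\hat x_T$, with the fixed level $\tau=C\eta/\sqrt{\delta k}$. By Markov's inequality, $(x^*,\hat x_T+Z)$ is within $O(\delta+NN_ce^{-cb})$ of $(x^*,x^*+\tau G)$ in total variation. Conditioning on such an observation only requires running the ordinary reverse diffusion from it. When $\nu=\mu$, the resulting credible sets are calibrated up to this error and the error of the sampler.

## 4 Limitations

Our upper bounds require random encodings, and we do not model the hardware cost of producing them. They do not apply to the equispaced Fourier masks used in the experiments of [1]. The score error is measured on the test distribution. For $d\ge3$ we use adaptive encodings and one coil.

The upper and lower bounds are worst-case over priors, and they differ by logarithmic factors. We have not optimized constants or run experiments.

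## 5 Conclusions

Randomly encoded readouts can be converted into a white-noise observation of the image at the best possible noise level. This reduces accelerated MRI to the task that diffusion models are trained on. The reduction is efficient, tolerates distribution shift and score error, and uses a near-optimal number of readouts in every dimension.

## A Appendix: Theory

We use three standard facts [20]. Let $M,Q$ be fixed, and let $\Omega$ be standard complex Gaussian with $h$ columns.

- **(G1)** For $u\ge1$, $(\mathbb E\|M\Omega\|_{\rm op}^u)^{1/u}\le C(\|M\|+\sqrt{h+u}\,\|M\|_{\rm op})$. In particular, $\|M\Omega\|_{\rm op}\le C(\|M\|+\sqrt h\|M\|_{\rm op})$ with probability $1-e^{-h}$.
- **(G2)** With probability $1-2e^{-ch}$, we have $\frac h2\|M\|^2\le\|M\Omega\|^2\le2h\|M\|^2$.
- **(G3)** There is $c_0>0$ such that, if $Q$ has at most $c_0h$ orthonormal columns, then $s_{\min}(\Omega^HQ)\ge\sqrt h/2$ with probability $1-2e^{-ch}$.

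### A.1 Proof of Theorem 3.2

We interpolate between $G$ and $\mathsf W-D$ and differentiate the characteristic function. Integration by parts makes the derivative cancel to order $m$. Three lemmas supply the cancellation and bound the remainder.

**Lemma A.1.** *The weights in (1) satisfy $\sum_j\rho_j=1$, $\sum_j\rho_j^l=0$ for $2\le l\le m$, and $|\rho_j|\le5/m$.*

*Proof.* Taking logarithms in (1) near zero gives $\sum_{l\ge1}\frac{z^l}l\sum_j\rho_j^l=z+O(z^{m+1})$. This proves the identities. For $|z|\le m/5$, the polynomial in (1) differs from $e^{-z}$ by at most

$$\frac{|z|^{m+1}e^{|z|}}{(m+1)!}\le(e/5)^{m+1}e^{m/5}<e^{-m/5}\le|e^{-z}|.$$

So its zeros $1/\rho_j$ lie outside this disc. ∎

The Fourier transform of a complex measure $\zeta$ on $\mathbb C^{q\times p}$ is $\hat\zeta(\Theta)=\int e^{2i\operatorname{Re}\langle\Theta,Z\rangle}d\zeta(Z)$. Write $\|\hat\zeta\|_{\mathcal M}$ for the total variation norm of $\zeta$. The law of $G$ has transform $e^{-\|\Theta\|^2}$.

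**Lemma A.2.** *Let $F$ be the transform of a complex Gaussian law with covariance at least $I/2$. Let $P$ be a homogeneous polynomial in the real coordinates of $\Theta$, with complex coefficients. Then $\|PF\|_{\mathcal M}\le(\mathbb E|P(\sqrt2G)|^2)^{1/2}$.*

*Proof.* Convolution with a probability measure does not increase total variation, so we may take $F=e^{-\|\Theta\|^2/2}$. Let $\theta$ and $\xi$ be the real coordinates of $\Theta$ and $\sqrt2G$. Then $\xi$ is standard Gaussian and $\theta\cdot\xi=2\operatorname{Re}\langle\Theta,G/\sqrt2\rangle$.

Let $l=\deg P$. Replace each monomial of $P$ by the corresponding product of Hermite polynomials, and call the result $\widetilde P$. Then

$$\mathbb E[\widetilde P(\xi)e^{i\theta\cdot\xi}]=i^lP(\theta)e^{-\|\theta\|^2/2}.$$

So $\|PF\|_{\mathcal M}=\mathbb E|\widetilde P(\xi)|$. Since $\widetilde P$ is the orthogonal projection of $P$ onto the Hermite polynomials of degree $l$, this is at most $\|P(\xi)\|_{L^2}$. ∎

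**Lemma A.3.** *Let $\Gamma\in\mathbb C^{p\times q}$ be standard Gaussian. For fixed $a$ and $1\le l\le m+1$,*

$$\big(\mathbb E\|(\Gamma D)^la\|^4\big)^{1/4}\le C\sqrt{p+m}\;\|Da\|\,(C\kappa)^{l-1}.$$

*Proof.* Let $y=Da\ne0$ and $h=\min(l,q)$. Set $v_1=y/\|y\|$. For $i<h$, reveal $\Gamma v_i$ and choose a unit vector $v_{i+1}$, orthogonal to its predecessors, such that $D\Gamma v_i\in\operatorname{span}(v_1,\dots,v_{i+1})$.

Each $v_{i+1}$ depends only on the earlier products. Hence $H=[\Gamma v_1,\dots,\Gamma v_h]$ is standard Gaussian. The vectors $(D\Gamma)^iy$ with $i<l$ lie in the span of $v_1,\dots,v_h$, so

$$\|(\Gamma D)^la\|=\|\Gamma(D\Gamma)^{l-1}y\|\le\|H\|_{\rm op}\,\|DH\|_{\rm op}^{l-1}\,\|y\|.$$

Apply Cauchy–Schwarz and (G1), with moments of order at most $8m$. ∎

*Proof of Theorem 3.2.* Put $\vartheta=C_1\kappa/m$ for a large constant $C_1$. We may assume $\vartheta\le1/2$, since the claim is otherwise trivial.

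**Truncation.** Let $\Omega=[a_1,\dots,a_m]$ and $\chi=\psi(\|D\Omega\|_{\rm op})$. Here $\psi$ equals $1$ on $[0,m/20]$, equals $0$ on $[m/10,\infty)$, and is linear in between. The function $\chi$ is $1$-Lipschitz in $\Omega$. By (G1) with $u=m$,

$$\Pr[\|D\Omega\|_{\rm op}\ge m/20]\le\vartheta^m.\tag{3}$$

On the support of $\chi$, Lemma A.1 gives $\Sigma\preceq I/4$ and $|\rho_j|\|y_j\|\le1/2$. For each such $\Omega$, Lemma A.3 then gives

$$\big(\mathbb E_\Gamma\|(\sqrt2\rho_j\Gamma D)^la_j\|^4\big)^{1/4}\le C\sqrt{p+m}\;\vartheta^{l-1},\qquad1\le l\le m+1.\tag{4}$$

**Interpolation.** For $t\in[0,1]$ and $\Omega$ in the support of $\chi$, let

$$W_t=t\sum_j\rho_jy_ja_j^H+(I-t^2\Sigma)^{1/2}G-tD.$$

Thus $W_0=G$ and $W_1=\mathsf W-D$. Write $A=\Theta^HD$. Given $\Omega$, the matrix $W_t$ is Gaussian with covariance at least $3I/4$. Its transform $F_t$ satisfies

$$\log F_t=-\|\Theta\|^2-it\operatorname{tr}(A+A^H)+\sum_j\Big(it\rho_j\,a_j^HAa_j+it\bar\rho_j\,a_j^HA^Ha_j+t^2|\rho_j|^2\|Aa_j\|^2\Big).$$

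After multiplying by the density of $\Omega$, the quadratic forms factor:

$$F_t\,e^{-\|\Omega\|^2}=\exp\Big(-\|\Theta\|^2-it\operatorname{tr}(A+A^H)-\sum_ja_j^HM_ja_j\Big),\tag{5}$$

where $M_j=(I-it\bar\rho_jA^H)(I-it\rho_jA)$.

Differentiating gives $\partial_tF_t=\big(U(\Theta)+\overline{U(-\Theta)}\big)F_t$, where

$$U=\sum_ja_j^H(I-it\bar\rho_jA^H)(i\rho_jA)a_j-i\operatorname{tr}A.$$

The two resulting terms are transforms of complex conjugate measures. Therefore

$$\|\mathbb E[\chi F_1]-\mathbb E[\chi F_0]\|_{\mathcal M}\le2\sup_{t\in[0,1]}\|\mathbb E[\chi F_tU]\|_{\mathcal M}.\tag{6}$$

**Cancellation.** Fix $\Theta$. Let $\partial_j$ be the Wirtinger gradient in $a_j$, which treats $\bar a_j$ as constant. For a fixed matrix $R$, the integral of $\partial_j\cdot(Ra_j\,\chi F_te^{-\|\Omega\|^2})$ vanishes. There is no boundary term, because $\chi$ is Lipschitz and $|F_t|\le1$ on its support. By (5), this says

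$$\mathbb E[\chi F_t\,a_j^HM_jRa_j]=\mathbb E[\chi F_t]\operatorname{tr}R+\mathbb E[F_t\,(\partial_j\chi)^TRa_j].$$

Take $R=R_j=\sum_{l=1}^mt^{l-1}(i\rho_jA)^l$. Telescoping and Lemma A.1 give

$$(I-it\rho_jA)R_j=i\rho_jA-t^m(i\rho_jA)^{m+1},\qquad\sum_j\operatorname{tr}R_j=i\operatorname{tr}A.$$

When we sum over $j$, the traces cancel the last term of $U$. We obtain

$$\mathbb E[\chi F_tU]=\sum_j\mathbb E\big[F_t\,(\partial_j\chi)^TR_ja_j\big]+t^m\sum_j\mathbb E\big[\chi F_t\,a_j^H(I-it\bar\rho_jA^H)(i\rho_jA)^{m+1}a_j\big].\tag{7}$$

**The remainder.** Condition on $\Omega$ and apply Lemma A.2 to each homogeneous term in (7). This replaces $A$ by $\sqrt2\Gamma D$.

In the first sum, $\|\partial_j\chi\|\le1$, and the gradient vanishes outside the event in (3). By (4), this sum has norm at most

$$m\vartheta^m\cdot C\sqrt{p+m}\,\sum_{l\ge1}\vartheta^{l-1}.$$

In the second sum, the two homogeneous terms have moduli at most

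$$\|a_j\|\,\|(\rho_jA)^{m+1}a_j\|\qquad\text{and}\qquad\|\rho_jAa_j\|\,\|(\rho_jA)^{m+1}a_j\|.$$

By Cauchy–Schwarz, (4) and $\mathbb E\|a_j\|\le\sqrt p$, this sum has norm at most $Cm(p+m)\vartheta^m$.

So (6) is at most $Cm(p+m)\vartheta^m$. By (3), removing $\chi$ changes each endpoint measure by at most $\vartheta^m$. The theorem follows from $m(p+m)\le4^mp$. ∎

**Noisy products.** Suppose $y_j=Da_j+Vg_j$, where $V$ is fixed and the $g_j$ are unobserved standard Gaussian vectors. These are exact Gaussian products with $[D,V]$. The first $p$ columns of the corresponding matrix (2) do not require knowing $g_j$. Hence (2) still simulates $D+G$, with the error bound of Theorem 3.2 for $[D,V]$.

### A.2 Proof of Theorem 3.3

**Lemma A.4.** *Let $M$ be fixed and let $\Omega$ be standard Gaussian with $b$ columns. With probability $1-Ce^{-cb}$, every unit vector $v$ satisfies*

$$\sqrt b\,\|v^HM\|\le2\|v^HM\Omega\|+C\|M\|.$$

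*Proof.* Write $M=M_1+M_2$, where $M_1$ keeps the top $\lfloor c_0b\rfloor$ singular values. Then $\|M_2\|_{\rm op}\le C\|M\|/\sqrt b$, so (G1) gives $\|M_2\Omega\|_{\rm op}\le C\|M\|$. By (G3), $\sqrt b\|v^HM_1\|\le2\|v^HM_1\Omega\|$ for all $v$. The triangle inequality finishes the proof. ∎

Put $r^2=\|x\|^2+\sigma^2$, and note that $\varsigma\le r/\sqrt b$. The events used below fail with total probability at most $CN_ce^{-cb}$.

**The case $d=2$.** Let $M=[S_1x,\dots,S_{N_c}x]\in\mathbb C^{n\times nN_c}$, so that $\|M\|=\|x\|$.

*Step 1: find the dominant column space.* Take $b$ Gaussian readouts along axis 1. The data $Y_c$ from coil $c$ is a Gaussian sketch of $[S_cx,\varsigma I]$. The squared norms of these matrices sum to $r^2$. Let $Q$ consist of the top $b$ left singular vectors of $Y=[Y_1,\dots,Y_{N_c}]$.

By (G2), every unit $v\perp Q$ has $\|v^HY\|^2\le\|Y\|^2/b\le2r^2$. Apply Lemma A.4 to each coil, square, and sum over coils. This gives $b\|v^HM\|^2\le Cr^2$. Thus $M_\perp=(I-QQ^H)M$ satisfies

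$$\|M_\perp\|_{\rm op}\le Cr/\sqrt b.\tag{8}$$

*Step 2: estimate the low-rank part.* After complex conjugation, a Gaussian readout along axis 2 has the form $M^Ha+w$, with $a$ standard Gaussian. From $\lceil b/c_0\rceil$ such readouts we obtain $H=\Omega^HM+W$, where $W$ is the noise. Set $\widehat M=Q(\Omega^HQ)^+H$. Then

$$M-\widehat M=M_\perp-Q(\Omega^HQ)^+(\Omega^HM_\perp+W).$$

By (G3), the pseudoinverse has operator norm at most $C/\sqrt b$. By (8) and (G1) applied to $[M_\perp^H,\varsigma I]$, the last factor has operator norm at most $Cr$. The second term also has rank at most $b$. Therefore

$$\|M-\widehat M\|+\sqrt b\,\|M-\widehat M\|_{\rm op}\le Cr.$$

*Step 3: convert the rest.* Take $m=b$ fresh readouts along axis 2, subtract $\widehat M^Ha$, and divide by $\tau$. These are noisy products whose extended matrix is $[(M-\widehat M)^H,\varsigma I]/\tau$. This matrix has $\kappa\le Cr/\tau$.

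Choose the constant in the hypothesis on $\tau$ large enough that Theorem 3.2 gives error at most $2nN_ce^{-b}$. Then $\widehat M+\tau\mathsf W^H$ simulates $M+\tau G$. Call its blocks $Z_c$, and output $Z=\sum_c\bar S_cZ_c$. Since $\sum_c|S_c|^2=1$, this map sends $M+\tau G$ to a sample of $x+\tau G$.

**The case $d\ge3$.** Apply Step 1 along each axis $j$. This gives orthogonal projections $P_j$ of rank $b$ with $\|(I-P_j)x_{(j)}\|_{\rm op}\le Cr/\sqrt b$. Regard $P_j$ as acting on axis $j$ of the array. The projections

$$\Pi_0=P_1\cdots P_d,\qquad\Pi_j=P_1\cdots P_{j-1}(I-P_j)\quad(1\le j\le d)$$

are mutually orthogonal and sum to the identity.

For each $j\ge1$, take $m=b^{d-1}$ fresh Gaussian readouts along axis $j$ and multiply them by $(I-P_j)/\tau$. The extended matrix $(I-P_j)[x_{(j)},\varsigma I]/\tau$ satisfies

$$\frac\kappa m\le\frac{Cr}{\tau\sqrt{mb}}=\frac{Cr}{\tau b^{d/2}}.$$

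So Theorem 3.2 yields $Z_j$ within $2Ne^{-m}$ of $(I-P_j)x+\tau G$ in total variation.

For $\Pi_0$, take $b^{d-1}$ readouts along axis 1 with encodings $n^{(d-1)/2}\,\overline{q_2\otimes\cdots\otimes q_d}$. Here $q_j$ ranges over an orthonormal basis of the range of $P_j$. These encodings have the same energy as a Fourier encoding. After applying $P_1$, they give the coordinates of $\Pi_0x$ with independent noise of variance $\sigma^2/n^d\le\tau^2$. Adding noise yields $Z_0\sim\Pi_0(x+\tau G)$.

Given the projections, $Z_0,\dots,Z_d$ are independent. Output $Z=\sum_{j=0}^d\Pi_jZ_j$. ∎

### A.3 Proof of Theorem 3.4

*(i)* Condition on $\hat x_t$ and put $r^2=\|x^*-\hat x_t\|^2+\sigma^2$. By (G2), $r^2\le\hat r^2\le4r^2$ with probability $1-2e^{-cb}$. On this event, $\lambda^{-1/2}\ge r/\sqrt{32k}$, so Theorem 3.3 applies by the choice of $b$. That choice also bounds the sum of this failure probability and the simulation error by $\eta^2/B^2$.

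If the denoiser's input were exactly $x^*+G/\sqrt\lambda$, its mean squared error averaged over $\lambda$ would be at most

$$\frac{k+2\Lambda\varepsilon^2}\Lambda=\frac{\hat r^2}{16}+2\varepsilon^2\le\frac{r^2}4+2\varepsilon^2.$$

Projection does not increase the error, and it bounds the squared error by $4B^2$. Hence

$$\mathbb E\|\hat x_{t+1}-x^*\|^2\le\tfrac14\mathbb E\|\hat x_t-x^*\|^2+\tfrac14\sigma^2+2\varepsilon^2+4\eta^2.$$

Iterating and using $4^{-T}B^2\le\eta^2$ proves the claim.

*(ii)* Choose decompositions of $\mu,\nu$ and a coupling of $\mu',\nu'$ at distance at most $2\varepsilon$. Let $K=\mathrm{Cov}_{\varepsilon,\delta}(\mu)$, and split the cover into $K$ disjoint cells of diameter at most $2\varepsilon$. Call a cell heavy if its $\mu'$-mass is at least $\delta/K$.

The other cells have total $\mu$-mass at most $2\delta$. So $x\sim\mu$ lies in a heavy cell with probability at least $1-3\delta$. For such $x$,

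$$\nu\{x':\|x'-x\|\le4\varepsilon\}\ge(1-\alpha)\delta/K=:e^{-k_0}.$$

Fix such an $x$, write $v=x'-x$, and define

$$J(\lambda)=-\mathbb E\log\int e^{2\sqrt\lambda\operatorname{Re}\langle v,G\rangle-\lambda\|v\|^2}\,d\nu(x').$$

The integral has expectation one, so $J\ge0$. Restricting it to the ball above and applying Jensen's inequality gives $J(\lambda)\le k_0+16\lambda\varepsilon^2$.

Let $[\cdot]$ denote the average under the normalized integrand. This is the $\nu$-posterior given $x+G/\sqrt\lambda$. Gaussian integration by parts gives

$$\mathbb E\operatorname{Re}\langle[v],G\rangle=\sqrt\lambda\;\mathbb E\big([\|v\|^2]-\|[v]\|^2\big).$$

This yields the identity of [18]:

$$J'(\lambda)=\mathbb E[\|v\|^2]-\lambda^{-1/2}\,\mathbb E\operatorname{Re}\langle[v],G\rangle=\mathbb E\|\mathcal D_\nu(x+G/\sqrt\lambda,\lambda)-x\|^2.$$

So $x$ is $(k_0,4\varepsilon)$-denoisable by $\mathcal D_\nu$.

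By Markov's inequality, the integral defining $\Delta$, conditioned on $x$, is at most $\Delta/\delta$ with probability $1-\delta$. The inequality $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ now shows that $x$ is $(2k_0+2\Delta/\delta,\,6\varepsilon)$-denoisable by $\mathcal D$. ∎

### A.4 Proof of Proposition 3.5

Let $\nu$ be $0$ with probability $e^{-k}$, and otherwise $uv^T$ for independent uniform unit vectors $u,v\in\mathbb C^n$. A noiseless readout of $uv^T$ has norm $|v^Ta|$ or $|u^Ta|$, depending on its axis.

Put $s=\sigma^2/(4n^3)$. Let $\mathcal E$ be the event that $u$ and $v$ each have squared projection at most $s$ onto the span of the corresponding conjugated encodings. For a span of dimension $1\le h<n$, the squared projection has law $\mathrm{Beta}(h,n-h)$. This is stochastically at most $\mathrm{Beta}(h,1)$, so it is at most $s$ with probability at least $s^h$. Hence $\Pr[\mathcal E]\ge s^L$.

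Let $\mathcal A$ be the measurement map. On $\mathcal E$, we have $\|\mathcal A(uv^T)\|^2\le4nLs\le\varsigma^2$. The likelihood ratio of an image $x$ to the zero image is

$$\exp\big((2\operatorname{Re}\langle\mathcal Ax,y\rangle-\|\mathcal Ax\|^2)/\varsigma^2\big).$$

The event $\mathcal E$ is invariant under $u\mapsto-u$. By Jensen's inequality, this ratio averages at least $e^{-1}$ on $\mathcal E$, for every $y$. The posterior mass of zero is therefore at most

$$\frac{e^{1-k}}{(1-e^{-k})\,s^L}\le e^{-k/2}.$$

Every other image in the support of $\nu$ has norm one. ∎

### A.5 Proof of Theorem 3.6

Suppose an algorithm learns at most $K/2$ adaptively chosen linear functionals of $x^*$. Given its transcript, $x^*$ is Gaussian with covariance $P/K$, where $P$ is a projection of rank at least $K/2$. By Anderson's inequality, its success probability is at most $\Pr[\|PG\|^2\le K/4]\le e^{-cK}$.

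*(i)* Each readout has at most $b$ entries that depend on the cube. So the algorithm learns at most $K/2$ functionals.

*(ii)* Place the cube at $\{0,\dots,b-1\}^d$. Cut each curve into at most $\ell b+1$ pieces of length at most $1/b$. On a piece containing $\omega_0$, a sample has coefficients

$$h(u)\,e^{-2\pi i\omega_0\cdot u}\int e^{2\pi i(\xi+\omega_0-\omega)\cdot u}\,d\beta_c(\xi).$$

On the cube, the exponent in the integral has modulus at most $4\pi\sqrt d$. Replace that exponential by its Taylor polynomial of degree $O(\log N)$. This changes each coefficient by at most $N^{-C'}$, for any desired constant $C'$.

Given $x^*$ with $\|x^*\|\le2$, the chain rule for relative entropy and Pinsker's inequality show that the transcript changes by at most $1/N$ in total variation. After the replacement, all functionals in one readout lie in a space of dimension $O(\ell b\log^dN)$. The modified transcript can therefore be simulated from $K/2$ functionals. ∎

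### A.6 Proof of Theorem 3.7

Let $K=\lceil e^k\rceil$. Let $\mu$ be uniform on $x_i=U_i/\sqrt n$, $1\le i\le K$, where the $U_i$ are independent Haar unitary matrices. For $a\ne0$, the vectors $x_ia$ are almost surely distinct. This proves (i).

For a large constant $C_2$, say that $z$ *matches* $x_i$ if

$$\operatorname{Re}\langle x_i,z\rangle\ge1/2\qquad\text{and}\qquad\|z\|_{\rm op}\le C_2\sqrt{n/k}.$$

Define the denoiser as follows.

- For $\lambda<k/6$, let $\mathcal D(z,\lambda)$ be the posterior mean $g$ under the law of $U_1/\sqrt n$. This does not depend on $\mu$.
- For $\lambda\ge k/6$, let it be the mean of the $\mu$-posterior conditioned on the images that $z$ matches, or zero if there are none.

*(ii)* First let $\lambda<k/6$. Put $\ell_i=p(z\mid x_i)/p(z)$, where $p(z)$ is the density of $z$ averaged over the Haar law. That law has mean zero and constant norm, so Jensen's inequality gives $\ell_i\le e^{2\lambda\operatorname{Re}\langle x_i,z\rangle}$.

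Let $\mathbb E_0$ denote expectation when $z\sim p$ is independent of the images. Then

$$\mathbb E_0\,\ell_1^2\le\mathbb E\,e^{2\lambda\operatorname{Re}\langle x_1,\,x_1+G/\sqrt\lambda\rangle}=e^{3\lambda}.$$

The true joint law has density $\frac1K\sum_i\ell_i$ with respect to this independent law. Given $z$, the terms $\ell_i(x_i-g)$ are independent and centered under $\mathbb E_0$. Therefore

$$\mathbb E\|\mathcal D_\mu-g\|^2\le2\,\mathbb E\|\mathcal D_\mu-g\|=2\,\mathbb E_0\Big\|\frac1K\sum_i\ell_i(x_i-g)\Big\|\le4\sqrt{e^{3\lambda}/K}\le4e^{-k/4}.$$

Now let $\lambda\ge k/6$. The squared distance between $\mathcal D$ and $\mathcal D_\mu$ is at most four times the posterior mass of the unmatched images. The expectation of that mass is the probability that $x^*+G/\sqrt\lambda$ does not match $x^*$. Since $\|x^*\|_{\rm op}\le\sqrt{n/k}$, Gaussian tails and (G1) bound this probability by $e^{-\lambda/4}+e^{-6n\lambda/k}$. Integrating both ranges of $\lambda$ proves (ii).

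*(iii)* By symmetry, take $x^*=x_1$. Consider a modified run in which the denoiser is built from $x_2,\dots,x_K$ alone. The two runs agree until a query matches $x_1$.

In the modified run, information about $x_1$ comes only from the $L\le c\sqrt k$ readouts. Each one fixes the action of $U_1$ on at most one more dimension. By Haar invariance, given the history and the other images,

$$x_1=x_1P+x_\perp.$$

Here $P$ is a known projection of rank at most $L\le n/4$, and $x_1P$ is known. The matrix $\sqrt n\,x_\perp$ is a Haar isometry between the two complementary subspaces. Concentration on the unitary group [21, Chapter 5] gives, for every fixed $z\ne0$ and $t>0$,

$$\Pr[\operatorname{Re}\langle x_\perp,z\rangle\ge t]\le\exp(-cn^2t^2/\|z\|^2).\tag{9}$$

A matching query has $\|z\|_{\rm op}\le C_2\sqrt{n/k}$, and hence $\|z\|^2\le C_2^2n^2/k$. The nuclear norm of $x_1P$ is at most $L/\sqrt n$, so

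$$|\langle x_1P,z\rangle|\le C_2L/\sqrt k\le1/4.$$

By (9), each query matches $x_1$ with probability at most $e^{-c'k}$, for a constant $c'>0$.

Finally, suppose the modified run outputs $\hat x$ with $\|\hat x-x_1\|\le1/2$. Since $\|x_\perp\|^2\ge3/4$, the matrix $v=\hat x(I-P)$ is nonzero and satisfies

$$2\operatorname{Re}\langle x_\perp,v\rangle\ge\tfrac12+\|v\|^2\ge\|v\|.$$

By (9), this has probability at most $e^{-c'n^2}$, after decreasing $c'$ if necessary. The original run therefore succeeds with probability at most $e^{ck}e^{-c'k}+e^{-c'n^2}$. This is at most $e^{-ck}$ when $c$ is small enough. ∎
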